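# Polynomial Complexity of a Spectral Conjugate Gradient Method with Random Strong Wolfe Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral conjugate descent method of Liu and Jiang satisfies $\liminf\|g_k\|=0$ under the strong Wolfe line search when the level set is bounded and the gradient is Lipschitz continuous. The known proof gives only an exponential bound on the number of iterations needed to reach $\|g_k\|\le\varepsilon$. We keep the method and these assumptions, and draw each step-size at random from the strong Wolfe steps. For uniform draws and Wolfe parameters with $(1+e)\delta+\sigma<1$, the expected number of iterations is $O(\varepsilon^{-3})$, and almost surely $\liminf k^{\rho}\|g_k\|=0$ for every $\rho<1/3$. With the same steps, the bound improves to $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ if the Hessian is also Lipschitz continuous, and smooth convex problems have expected complexity of the classical steepest descent order. For a bounded level set, a Lipschitz Hessian and $\delta<1/2$, any strong Wolfe line search gives $O(\varepsilon^{-3})$ expected iterations once its output is replaced by a uniform draw with a fixed positive probability.

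## 1. Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard choice for large problems. Their convergence theorems, however, often say little about how many iterations are needed. The aim of this paper is to supply such bounds for a spectral conjugate gradient method without changing its search directions.

We study the problem
$$\min_{x\in R^n}f(x),\tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. The iterates have the form
$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$
and we write $g_k=g(x_k)$. Classical conjugate gradient methods take $d_1=-g_1$ and $d_k=-g_k+\beta_kd_{k-1}$. The Fletcher–Reeves (FR) [1] and conjugate descent (CD) [2] parameters are
$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}}.\tag{1.3}$$
Given $0<\delta<\sigma<1$, a number $\alpha>0$ is a strong Wolfe step if
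$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k,\qquad |g(x_k+\alpha d_k)^Td_k|\le-\sigma g_k^Td_k.\tag{1.4}$$

Spectral conjugate gradient methods, introduced by Birgin and Martínez [3], also scale the gradient term. Zhang, Zhou and Li [4] chose this scaling so that the FR parameter always gives descent. Liu and Jiang [5] then proposed the spectral conjugate descent (SCD) method, in which
$$d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.5}$$
$$\theta_k=1-\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \beta_k=\begin{cases}\beta_k^{\rm CD},& g_k^Td_{k-1}\le0,\\ 0,& g_k^Td_{k-1}>0.\end{cases}\tag{1.6}$$
Their main result [5, Theorem 2.7] states that strong Wolfe steps give $\liminf\|g_k\|=0$ if the initial level set is bounded and $g$ is Lipschitz continuous near it.

Made quantitative, their proof bounds the number of iterations needed for $\|g_k\|\le\varepsilon$ only by $\exp(O(\varepsilon^{-2}))$; see Remark 2.6. With exact line searches SCD coincides with FR, and Powell [6] showed that FR can take many tiny steps almost orthogonal to the gradient. Das Gupta et al. [7] obtained a nonasymptotic bound for FR with exact searches on strongly convex functions. For nonconvex functions, polynomial bounds, including $O(\varepsilon^{-2})$, are known for other conjugate gradient methods that discard a direction when it is too long or badly aligned [8, 9]. SCD has no such test. Its only safeguard is the sign test in (1.6), which has the same form as the gradient restart of O'Donoghue and Candès [10]. We know of no earlier polynomial bound for SCD.

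In this paper we show that the sign test is enough for typical strong Wolfe steps. Suppose that $g$ is $L$-Lipschitz, that $\alpha_k$ is uniformly distributed on the solutions of (1.4), and that $(1+e)\delta+\sigma<1$, where $e$ is Euler's number. This inequality holds for the values $\delta=0.01$, $\sigma=0.1$ used in [5]. We prove the following bounds, where $f^*=\inf f$.

| Further assumptions | Target | Expected iterations |
|---|---|---|
| $f$ bounded below | $\lVert g_k\rVert\le\varepsilon$ | $O(\varepsilon^{-4})$ |
| Bounded level set, as in [5] | $\lVert g_k\rVert\le\varepsilon$ | $O(\varepsilon^{-3})$ |
| Bounded level set, Lipschitz Hessian | $\lVert g_k\rVert\le\varepsilon$ | $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ |
| Convex, bounded level set | $f(x_k)-f^*\le\varepsilon$ | $O(\varepsilon^{-1})$ |
| $\mu$-strongly convex | $f(x_k)-f^*\le\varepsilon$ | $O((L/\mu)\log(1/\varepsilon))$ |

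The bounds do not involve $n$, and they extend to suitable nonuniform distributions. For a bounded level set, a Lipschitz Hessian and $\delta<1/2$, we also obtain $O(\varepsilon^{-3})$ when each step is uniform only with some fixed probability and is an arbitrary strong Wolfe step otherwise.

The difficulty is that the sign test need not fire with any fixed probability. If $f$ levels off along the search line, no solution of (1.4) may have positive slope. We show that when restarts are unlikely, the set of admissible steps tends to grow geometrically from one iteration to the next, until the steps are long enough to make progress.

Random step-sizes have been studied for steepest descent [11, 12], and conditions on densities like ours are familiar from smoothed analysis [13]. The smoothed analyses of the linear conjugate gradient method in [14, 15] randomize the problem data, whereas here $f$ and $x_1$ are fixed.

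Section 2 states the algorithm and proves the bounds. Section 3 discusses how to draw the steps and what the results leave open.

## 2. Global Convergence Analysis

The following assumption is in force throughout.

**Assumption 2.1.** The function $f$ is bounded below, and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\Omega=\{x: f(x)\le f(x_1)\}$.

Put $\Delta=f(x_1)-f^*$ and $D=\operatorname{diam}\Omega$. The setting of [5] is the case $D<\infty$.

**Algorithm 2.2** (SCD method [5]).

*Step 1.* Choose $x_1$ and set $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise form $d_k$ from (1.5) and (1.6).

*Step 3.* Choose $\alpha_k$ satisfying (1.4), and define $x_{k+1}$ by (1.2).

*Step 4.* Increase $k$ by one and return to Step 2.

Let $N_\varepsilon$ be the number of iterations performed before the first iterate with $\|g_k\|\le\varepsilon$.

Let $\mathcal F_k$ be the history up to the formation of $d_k$, and let $P_k$ be the conditional law of $\alpha_k$ given $\mathcal F_k$. Let $U_k$ be the uniform law on the solutions of (1.4). This set is compact, and it has positive measure by Lemma 2.5 below.

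**Assumption 2.3.** (i) There is a constant $a\in(0,1]$ such that $P_k\ge aU_k$ for all $k$.

(ii) There is a constant $b\ge1$ such that $P_k\le bU_k$ for all $k$, and
$$(1+eb)\delta+\sigma<1.\tag{2.1}$$

Uniform draws correspond to $a=b=1$. Below, $C$ denotes constants depending only on $\delta,\sigma,a,b$, and $|B|$ is the Lebesgue measure of a set $B$.

It is convenient to normalize the directions. Define
$$u_k=\frac{d_k}{-g_k^Td_k},\qquad t_k=-\alpha_kg_k^Td_k,\qquad y_k(t)=x_k+tu_k,$$
$$\varphi_k(t)=f(y_k(t))-f(x_k),\qquad \psi_k(t)=-\varphi_k(t)-\delta t\qquad(t\ge0).$$
Then $x_{k+1}=y_k(t_k)$ and $\varphi_k'(0)=-1$. Condition (1.4) says that $t_k$ belongs to
$$W_k=\{t>0:\ \psi_k(t)\ge0,\ |\varphi_k'(t)|\le\sigma\}.$$
Note that $\psi_k(t)\ge0$ implies $y_k(t)\in\Omega$.

Let $W_k^+=\{t\in W_k:\varphi_k'(t)>0\}$. We call the event $t_k\in W_k^+$ a *restart*. Restarts divide the indices into *cycles*: one cycle begins at $1$, and a new one begins at $k+1$ whenever $t_k\in W_k^+$.

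The first lemma describes the directions. Inequality (2.3) is the estimate of Dai and Yuan [16], used in [5, (2.13)], applied to one cycle.

**Lemma 2.4.** *Every $d_k$ is a descent direction. If $k$ begins a cycle, then $u_k=-g_k/\|g_k\|^2$. Otherwise*
$$u_k=u_{k-1}-\theta_k\frac{g_k}{\|g_k\|^2},\qquad 1-\sigma\le\theta_k\le1.\tag{2.2}$$
*If the cycle containing $k$ begins at $p$, then*
$$\|u_k\|^2\le\sum_{i=p}^k\frac1{\|g_i\|^2}.\tag{2.3}$$
*Moreover, for $1\le K\le N_\varepsilon$,*
$$\sum_{k\le K}t_k\le\frac\Delta\delta,\qquad \sum_{k\le K}t_k\|u_k\|^2\le\frac{DK}{\varepsilon}.\tag{2.4}$$

*Proof.* Suppose that $d_{k-1}$ is a descent direction, and put $\xi=g_k^Tu_{k-1}\in[-\sigma,\sigma]$. Then $\theta_k=1+\xi$. If $\xi>0$, then $d_k$ is a positive multiple of $-g_k$. If $\xi\le0$, then $d_k=-\theta_kg_k+\|g_k\|^2u_{k-1}$, so $g_k^Td_k=-\|g_k\|^2$ and (2.2) follows. Squaring (2.2) gives
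$$\|u_k\|^2=\|u_{k-1}\|^2+\frac{1-\xi^2}{\|g_k\|^2},$$
which proves (2.3).

The first bound in (2.4) follows from $\delta t_k\le f(x_k)-f(x_{k+1})$. For the second, let $p,\dots,r$ be the indices of a cycle that do not exceed $K$. On this range $u_k=\sum_{i=p}^kv_i$, with vectors $v_i$ of norm at most $1/\varepsilon$. Hence
$$\sum_{k=p}^rt_k\|u_k\|^2=\sum_{k=p}^ru_k^T(x_{k+1}-x_k)=\sum_{i=p}^rv_i^T(x_{r+1}-x_i)\le\frac{D(r-p+1)}{\varepsilon}.$$
Summing over the cycles finishes the proof. □

Let $\eta\in(0,\sigma]$ be a constant, to be fixed later, and put
$$\ell_k=L\|u_k\|^2,\qquad w_k=|W_k|,\qquad q_k=\frac{\ell_k|W_k^+|}{\eta w_k}.$$
The next lemma concerns a single search line.

**Lemma 2.5.** (i) *$\min W_k\ge(1-\sigma)/\ell_k$ and $w_k\ge(\sigma-\delta)/\ell_k$.*

(ii) *If $0\le t<s$, $\varphi_k'(t)\le0$, $\varphi_k'(s)\ge\eta$ and $\psi_k(s)\ge0$, then $|W_k^+\cap(t,s)|\ge\eta/\ell_k$.*

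(iii) *Either $q_kw_k\ge1$ or $\max\psi_k\le(\delta+\eta)w_k$.*

*Proof.* We omit the index $k$. The function $\varphi'$ is $\ell$-Lipschitz on $\{\psi\ge0\}$.

(i) For $t\in W$ we have $1-\sigma\le\varphi'(t)-\varphi'(0)\le\ell t$. Since $f$ is bounded below, there is a first $s$ with $\varphi'(s)=-\delta$. Then $\psi\ge0$ on $[0,s]$, so $s\ge(1-\delta)/\ell$ and $[s-(\sigma-\delta)/\ell,\,s]\subset W$.

(ii) Let $s_0$ be the last zero of $\varphi'$ in $[t,s]$. On $[s_0,s]$ the function $\psi$ decreases, so it is nonnegative there. Thus $s-s_0\ge\eta/\ell$, and $0<\varphi'\le\eta$ on $(s_0,s_0+\eta/\ell)$. This interval lies in $W^+$.

(iii) Suppose that $qw<1$, that is, $|W^+|<\eta/\ell$. By (ii) with $t=0$, we have $\varphi'<\eta$ wherever $\psi\ge0$. Let $s$ maximize $\psi$, and let $s'$ be the next zero of $\psi$. On $[s,s']$ we have $-\psi'=\varphi'+\delta<\delta+\eta$. Every point of this interval with $-\psi'>0$ satisfies $-\delta<\varphi'<\eta$, and so lies in $W$. Integration over $[s,s']$ gives $\psi(s)\le(\delta+\eta)w$. □

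**Remark 2.6.** For $k\le N_\varepsilon$, Lemma 2.5(i) and (2.3) give $t_k\ge(1-\sigma)\varepsilon^2/(Lk)$. By (2.4), every sequence of strong Wolfe steps therefore satisfies
$$N_\varepsilon\le\exp\left(\frac{L\Delta}{\delta(1-\sigma)\varepsilon^2}\right).$$
This is the quantitative form of [5, Theorem 2.7].

Let $c>0$ be a second constant, to be fixed later, and put
$$\varepsilon_k=\frac12\min_{i\le k}\|g_i\|,\qquad T_k=\frac{c\,\varepsilon_k^2}{L}.$$
A *horizon* is a bounded random integer $K\ge0$ such that $\{k\le K\}\in\mathcal F_k$ for all $k$, and $g_k\ne0$ for $k\le K$. For example, $\min\{N_\varepsilon,K_0\}$ is a horizon for every fixed integer $K_0\ge1$.

**Lemma 2.7.** *Under Assumption 2.3(i), every horizon $K$ satisfies*
$$E\sum_{k\le K}T_kq_k\le\frac{c}{4a\eta}EK,\qquad E\sum_{k\le K}\frac{w_k}{T_k}\le\frac2a\,E\sum_{k\le K}\frac{t_k}{T_k}.\tag{2.5}$$

*Proof.* The conditional probability of a restart is at least $a|W_k^+|/w_k$. Hence
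$$T_kq_k\le\frac c{a\eta}\,E\big[\varepsilon_k^2\|u_k\|^2\,\mathbf 1\{t_k\in W_k^+\}\mid\mathcal F_k\big].$$
If $t_k\in W_k^+$, then $k$ ends a cycle, and by (2.3) the quantity $\varepsilon_k^2\|u_k\|^2$ is at most a quarter of the length of that cycle. For $k\le K$ these lengths sum to at most $K$. This proves the first bound. The second follows from
$$E[t_k\mid\mathcal F_k]\ge\frac a{w_k}\int_{W_k}t\,dt\ge\frac{aw_k}2.\qquad\square$$

We next compare two consecutive search lines. Call an interval $[s,s']$ on the $k$th line an *$\varepsilon$-jump* if $y_k(s),y_k(s')\in\Omega$ and
$$\|g(y_k(s'))-g(y_k(s))\|\ge\eta\max\{\varepsilon,\|g(y_k(s))\|\}.$$
Let $m_k(\varepsilon)$ be the largest number of $\varepsilon$-jumps in $[0,t_k]$ with disjoint interiors. It is nonincreasing in $\varepsilon$, and Assumption 2.1 gives
$$m_k(\varepsilon)\le\frac{Lt_k\|u_k\|}{\eta\varepsilon}.\tag{2.6}$$

Before $t_k$ is drawn, we partition $W_k$ into sets on which the gradient is nearly constant. Let $s_1=\min W_k$. Given $s_i$, let $s_{i+1}$ be the least $t\in W_k$ with $t>s_i$ such that either $t-s_i\ge T_k$ or $[s_i,t]$ is an $\varepsilon_k$-jump. If there is no such $t$, put $s_{i+1}=\infty$ and stop. The finitely many sets $J_i=W_k\cap[s_i,s_{i+1})$ partition $W_k$. For $t\in J_i$, put $i(t)=i$ and
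$$\tau(t)=\sup\{t'-t:\ t'\in J_i,\ t'\ge t,\ \varphi_k(t')-\varphi_k(t)\le\eta(t'-t)\}.$$
We suppress the dependence of these objects on $k$. By construction,
$$i(t_k)-1\le t_k/T_k+m_k(\varepsilon_k).\tag{2.7}$$

**Lemma 2.8.** *Suppose that $c\le\eta$ and $\nu:=1-\sigma-\delta-5\eta>0$.*

(i) *If $t_k\notin W_k^+$ and $\|g_{k+1}\|>\varepsilon_k$, then $\max\psi_{k+1}\ge\nu\,\tau(t_k)$.*

(ii) *For every $\lambda>0$,*
$$\big|\{t\in W_k\setminus W_k^+:\ \tau(t)<\lambda\eta^{i(t)-1}\}\big|\le\frac{\lambda(1+q_kw_k)}{1-\eta}.\tag{2.8}$$

*Proof.* (i) Note that $\eta<1/5$. Let $t_k\in J_i$, let $t'$ be admissible in the definition of $\tau(t_k)$, and put $h=t'-t_k\le T_k$. Let $\omega=\max\{\varepsilon_k,\|g(y_k(s_i))\|\}$. Both $g_{k+1}$ and $g(y_k(t'))$ lie within $\eta\omega$ of $g(y_k(s_i))$. Since also $\|g_{k+1}\|>\varepsilon_k$, we have $\|g_{k+1}\|\ge(1-\eta)\omega$. Therefore
$$\|g(y_k(t'))-g_{k+1}\|\le2\eta\omega\le3\eta\|g_{k+1}\|.$$

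Consider the segment $z(s)=y_k(t')-s\,g_{k+1}/\|g_{k+1}\|^2$, $0\le s\le h$, which starts in $\Omega$. Whenever $z(s)\in\Omega$,
$$\|g(z(s))-g(y_k(t'))\|\le\frac{LT_k}{\|g_{k+1}\|}\le\eta\|g_{k+1}\|,$$
and hence $\frac d{ds}f(z(s))\le-(1-4\eta)<0$. Thus the segment cannot leave $\Omega$, and this derivative bound holds on all of $[0,h]$.

By (2.2), $y_{k+1}(h)=z(\theta_{k+1}h)$ with $1-\sigma\le\theta_{k+1}\le1$. It follows that
$$\varphi_{k+1}(h)\le\eta h-(1-\sigma)(1-4\eta)h\le-(1-\sigma-5\eta)h.$$
So $\psi_{k+1}(h)\ge\nu h$, and we take the supremum over $t'$.

(ii) Put $\lambda_i=\lambda\eta^{i-1}$ and $B_i=\{t\in J_i\setminus W_k^+:\tau(t)<\lambda_i\}$. Suppose that $|B_i|>j\lambda_i$ for an integer $j\ge1$. Averaging over residues modulo $\lambda_i$ shows that $B_i$ contains $j+1$ points whose mutual distances are at least $\lambda_i$.

Let $t<t'$ be two consecutive such points. Since $t'-t>\tau(t)$, we have $\varphi_k(t')-\varphi_k(t)>\eta(t'-t)$. Both points lie in $W_k$, so the locally Lipschitz function $\max\{\psi_k,0\}$ falls by more than $(\delta+\eta)(t'-t)$ between them. Hence some $s\in(t,t')$ has $\psi_k(s)>0$ and $\varphi_k'(s)>\eta$. As $\varphi_k'(t)\le0$, Lemma 2.5(ii) gives $|W_k^+\cap(t,t')|\ge\eta/\ell_k$.

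Adding over the $j$ gaps gives $j\le\ell_k|W_k^+\cap J_i|/\eta$. Consequently
$$|B_i|\le\lambda_i\big(1+\ell_k|W_k^+\cap J_i|/\eta\big).$$
The sum over $i$ is at most $\lambda/(1-\eta)+\lambda q_kw_k$, which implies (2.8). □

The following lemma takes the place of the Zoutendijk condition. It says that, on average, an iteration either decreases $f$ by a fixed multiple of $\varepsilon_k^2/L$ or changes the gradient appreciably.

**Lemma 2.9.** *Suppose that Assumption 2.3 holds. Then $\eta$ can be chosen, depending only on $\delta,\sigma,b$, so that every horizon $K$ satisfies*
$$EK\le C\,E\sum_{k\le K}\left(\frac{Lt_k}{\varepsilon_k^2}+m_k(\varepsilon_k)\right).\tag{2.9}$$

*Proof.* By (2.1), we can choose $\eta\in(0,\sigma]$ so small that $\nu>0$ and
$$\kappa:=\frac{b(\delta+\eta)}{(1-\eta)\nu}<\frac1e.$$
Put $\gamma=\log(1/\kappa)-1>0$. Choose $0<c\le\min\{\eta,\sigma-\delta\}$ with
$$\frac c{2a\eta}+\frac c{3(\sigma-\delta)}\le\frac\gamma2.\tag{2.10}$$
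For $k\le K$ define
$$Y_k=T_k/w_k,\qquad Q_k=T_kq_k,\qquad V_k=\log^+Y_k,$$
where $\log^+=\max\{\log,0\}$. Lemma 2.5(i) gives
$$Y_k\le\frac{c\,\varepsilon_k^2\|u_k\|^2}{\sigma-\delta}.\tag{2.11}$$
In particular, $V_k=0$ when $k$ begins a cycle.

Call an index $k$ with $2\le k\le K$ a *drop* if $\|g_k\|\le\varepsilon_{k-1}$. Put $R_k=Y_k$ at drops and $R_k=0$ otherwise. At a drop $\varepsilon_k\le\varepsilon_{k-1}/2$, so the sum of $\varepsilon_k^2$ over the drops $k\ge i$ is at most $\frac43\varepsilon_i^2\le\frac13\|g_i\|^2$. By (2.3) and (2.11),
$$\sum_{k\le K}R_k\le\frac c{\sigma-\delta}\sum_{i\le K}\frac1{\|g_i\|^2}\sum_{\text{drops }k\ge i}\varepsilon_k^2\le\frac{cK}{3(\sigma-\delta)}.\tag{2.12}$$

Set $X_k=0$ if $t_k\in W_k^+$, and otherwise set
$$X_k=\frac{(1-\eta)\,w_k\,\eta^{i(t_k)-1}}{b\,(1+q_kw_k)\,\tau(t_k)}.$$
The conditional density of $t_k$ is at most $b/w_k$. So (2.8) gives $P(X_k>\xi\mid\mathcal F_k)\le1/\xi$ for all $\xi>0$. Thus $X_k$ is almost surely finite, and
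$$E[\log^+X_k\mid\mathcal F_k]\le\int_0^\infty e^{-s}\,ds=1.\tag{2.13}$$

Suppose that $k<K$, that $t_k\notin W_k^+$, and that $k+1$ is not a drop. Lemmas 2.5(iii) and 2.8(i), together with $T_{k+1}\le T_k$, give
$$Y_{k+1}\le\max\left\{Q_{k+1},\ \frac{(\delta+\eta)T_k}{\nu\,\tau(t_k)}\right\}=\max\left\{Q_{k+1},\ \kappa X_k(Y_k+Q_k)\,\eta^{1-i(t_k)}\right\}.$$
Therefore
$$V_{k+1}\le Q_{k+1}+R_{k+1}+\log^+X_k+\log^+\!\big(\kappa(Y_k+Q_k)\big)+(i(t_k)-1)\log\frac1\eta.\tag{2.14}$$
Put $V_{K+1}=Q_{K+1}=R_{K+1}=0$. All terms on the right of (2.14) are nonnegative, and in each excluded case either $V_{k+1}=0$ or $V_{k+1}\le R_{k+1}$. Hence (2.14) holds for every $k\le K$.

The function $\log^+$ is $1$-Lipschitz, and $\log^+\xi\le\log\xi+1/\xi$. Thus
$$\log^+\!\big(\kappa(Y_k+Q_k)\big)\le Q_k+V_k-(1+\gamma)+\frac{w_k}{\kappa T_k}.$$
Insert this and (2.7) into (2.14), and sum over $k\le K$. The terms $V_k$ cancel because $V_1=V_{K+1}=0$, and we obtain
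$$(1+\gamma)K\le\sum_{k\le K}\left[\log^+X_k+2Q_k+R_k+\frac{w_k}{\kappa T_k}+\Big(\frac{t_k}{T_k}+m_k(\varepsilon_k)\Big)\log\frac1\eta\right].$$
Taking expectations and using (2.5), (2.10), (2.12) and (2.13), we find
$$\frac\gamma2EK\le\left(\frac2{a\kappa}+\log\frac1\eta\right)E\sum_{k\le K}\Big(\frac{t_k}{T_k}+m_k(\varepsilon_k)\Big).$$
This implies (2.9). □

We can now prove the main theorem.

**Theorem 2.10.** *Suppose that Assumptions 2.1 and 2.3 hold. Then, for every $\varepsilon>0$, Algorithm 2.2 satisfies*
$$EN_\varepsilon\le C\,\frac{L\Delta}{\varepsilon^2}\left(1+\min\left\{\frac{LD}\varepsilon,\ \frac{L\Delta}{\varepsilon^2}\right\}\right).\tag{2.15}$$
*If $\Omega$ is bounded, then with probability one the algorithm either stops at a stationary point or satisfies*
$$\lim_{k\to\infty}k^\rho\min_{i\le k}\|g_i\|=0,\quad\text{and hence}\quad\liminf_{k\to\infty}k^\rho\|g_k\|=0,\tag{2.16}$$
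*for every $0<\rho<1/3$. If $\Omega$ is unbounded, the same holds for $0<\rho<1/4$.*

*Proof.* Let $K=\min\{N_\varepsilon,K_0\}$, so that $\varepsilon_k>\varepsilon/2$ for $k\le K$. Let $S=\sum_{k\le K}t_k\|u_k\|$ be the length of the path of the iterates. Then
$$S\le\sqrt{\frac{\Delta DK}{\delta\varepsilon}},\qquad S\le\frac{\Delta\sqrt K}{\delta\varepsilon}.\tag{2.17}$$
The first bound, used when $D<\infty$, follows from (2.4) and the Cauchy–Schwarz inequality. The second follows from (2.4) and $\|u_k\|\le\sqrt K/\varepsilon$.

By (2.9), (2.6), (2.17) and Jensen's inequality,
$$EK\le C\frac{L\Delta}{\varepsilon^2}+C\frac L\varepsilon\sqrt{\min\left\{\frac{\Delta D}\varepsilon,\frac{\Delta^2}{\varepsilon^2}\right\}EK}.$$
For nonnegative numbers, $\xi\le A+B\sqrt\xi$ implies $\xi\le2A+B^2$. Applying this to $EK$ and letting $K_0\to\infty$ proves (2.15).

Let $p>3$ if $D<\infty$, and let $p>4$ otherwise. By (2.15), $\sum_{j\ge1}2^{-jp}N_{2^{-j}}$ has finite expectation. So almost surely $N_{2^{-j}}\le2^{jp}$ for all large $j$. Given a large $k$, take the largest $j$ with $2^{jp}<k$. Then $\min_{i\le k}\|g_i\|\le2^{-j}\le2k^{-1/p}$. Applying this to all rational $p$ in the stated range proves (2.16). □

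A Lipschitz Hessian allows us either to improve the exponent or to drop Assumption 2.3(ii). The hypotheses on $f$ in the next theorem hold for every $C^3$ function with a bounded level set.

**Theorem 2.11.** *Suppose that Assumption 2.1 holds, that $D<\infty$, and that $f$ has an $M$-Lipschitz Hessian, $M>0$, on an open convex set containing $\Omega$.*

(i) *Under Assumption 2.3,*
$$EN_\varepsilon\le C\,\frac{(L+MD)\Delta}{\varepsilon^2}\log^2\left(2+\frac{LD}\varepsilon\right),\tag{2.18}$$
*and the almost sure conclusion of Theorem 2.10 holds for $0<\rho<1/2$.*

(ii) *Under Assumption 2.3(i) alone, with $\delta<1/2$,*
$$EN_\varepsilon\le C\left(\frac{L\Delta}{\varepsilon^2}+\frac{M^2D^3\Delta}{\varepsilon^3}\right),\tag{2.19}$$
*where $C$ depends only on $\delta,\sigma,a$.*

*Proof.* Let $K$ and $S$ be as in the preceding proof.

(i) Take $\eta$ from Lemma 2.9, and put $\bar\varepsilon=\varepsilon/2$ and $\Lambda=\log(2+LD/\varepsilon)$. For an integer $j\ge1$, let
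$$T_*=\frac{\eta\bar\varepsilon^2}{16Lj},\qquad S_*=\sqrt{\frac{\eta\bar\varepsilon}{8M}}.$$
Traverse the polygon $x_1,\dots,x_{K+1}$ with velocity $u_k$ on the $k$th edge, so that this edge takes time $t_k$. Cut the polygon at the beginning of each cycle, after every $j$th edge, at all multiples of $T_*$ in time, and at all multiples of $S_*$ in arc length.

By Lemma 2.5(i), the first step of each cycle has $t_k\ge(1-\sigma)\varepsilon^2/L$. By (2.4), there are thus at most $CL\Delta/\varepsilon^2$ cycles, and the number $\Pi$ of pieces satisfies
$$\Pi\le\frac Kj+C\left(\frac{jL\Delta}{\varepsilon^2}+S\sqrt{\frac M\varepsilon}\right).\tag{2.20}$$

We claim that one piece contains at most $C\Lambda$ nonoverlapping $\bar\varepsilon$-jumps. We may assume that the piece meets $\Omega$, and parametrize it by time as $y(r)$ with $y(0)\in\Omega$. Let $H=\nabla^2f(y(0))$, so that $\|H\|\le L$, and let $u$ be one of the velocities on the piece. By (2.2), the other velocities differ from $u$ by at most $j/\bar\varepsilon$. Taylor's theorem gives
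$$\|g(y(r))-g(y(0))-rHu\|\le\frac{LT_*j}{\bar\varepsilon}+\frac{MS_*^2}2=\frac{\eta\bar\varepsilon}8.\tag{2.21}$$
If $Hu=0$, the piece contains no jump. Otherwise define the increasing function
$$\zeta(r)=\frac{(g(y(0))+rHu)^THu}{\|Hu\|}.$$
For a jump $[r,r']$, put $\omega=\max\{\bar\varepsilon,\|g(y(r))\|\}$. By (2.21), $\zeta(r')-\zeta(r)\ge3\eta\omega/4$ and $\bar\varepsilon+|\zeta(r)|\le3\omega$. Hence
$$\int_{\zeta(r)}^{\zeta(r')}\frac{d\xi}{\bar\varepsilon+|\xi|}\ge\log\left(1+\frac\eta4\right).$$
The set $\Omega$ contains a minimizer of $f$, so $\|g\|\le LD$ on $\Omega$. Thus $|\zeta|\le LD+\bar\varepsilon$ at the endpoints of every jump. The integrals for nonoverlapping jumps therefore sum to at most $2\log(2+LD/\bar\varepsilon)\le4\Lambda$. This proves the claim.

Among nonoverlapping jumps, at most $\Pi$ contain a cut in their interior. So $\sum_{k\le K}m_k(\varepsilon_k)\le\sum_{k\le K}m_k(\bar\varepsilon)\le C\Lambda\Pi$. By (2.9), (2.17) and (2.20),
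$$EK\le C_1\Lambda\left(\frac{EK}j+\frac{jL\Delta}{\varepsilon^2}+\frac{\sqrt{MD\Delta\,EK}}\varepsilon\right),$$
where $C_1$ depends only on $\delta,\sigma,a,b$. Take $j=\lceil2C_1\Lambda\rceil$ and absorb the first term into the left side. Solving for $EK$ and letting $K_0\to\infty$ gives (2.18). The almost sure statement follows as before, with $p>2$.

(ii) Here we choose $\eta\in(0,\sigma]$ with $\delta+2\eta<1/2$, and put $c=a\eta$ and $c_1=\eta(1-\sigma)^2/8$. We first show that
$$M\|u_k\|^3t_k^2\le c_1\quad\Longrightarrow\quad q_kw_k\ge1.\tag{2.22}$$
Let $h=\varphi_k''(0)$. Whenever $y_k(r)\in\Omega$,
$$|\varphi_k'(r)+1-hr|\le\tfrac12M\|u_k\|^3r^2.\tag{2.23}$$
Under the hypothesis of (2.22), taking $r=t_k$ gives $ht_k\ge(1-\sigma)/2$. Thus $s=(1+2\eta)/h$ satisfies $0<s\le4t_k/(1-\sigma)$, and the right side of (2.23) is at most $\eta$ for $r\le s$. If $0<r\le s$ and $y_k([0,r])\subset\Omega$, then
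$$\varphi_k(r)\le r(-1+hr/2+\eta)\le r(-1/2+2\eta)<-\delta r.$$
So the line cannot leave $\Omega$ before $s$. It follows that $\psi_k(s)\ge0$ and $\varphi_k'(s)\ge\eta$, and Lemma 2.5(ii) proves (2.22).

If $q_kw_k\ge1$, then one of $T_kq_k$ and $w_k/T_k$ is at least $1$. Hence every $k\le K$ satisfies
$$1\le T_kq_k+\frac{w_k}{T_k}+\sqrt{\frac M{c_1}}\;t_k\|u_k\|^{3/2}.$$
Hölder's inequality and (2.4) give $\sum_{k\le K}t_k\|u_k\|^{3/2}\le(\Delta/\delta)^{1/4}(DK/\varepsilon)^{3/4}$. By (2.5) and Jensen's inequality,
$$EK\le C\frac{L\Delta}{\varepsilon^2}+CM^{1/2}\Delta^{1/4}\left(\frac{D\,EK}\varepsilon\right)^{3/4}.$$
Since $\xi\le A+B\xi^{3/4}$ implies $\xi\le4A+B^4$, letting $K_0\to\infty$ proves (2.19). □

Finally, we consider convex functions. Let $N'_\varepsilon$ be the number of iterations performed before $f(x_k)-f^*\le\varepsilon$ first holds.

**Theorem 2.12.** *Suppose that Assumption 2.3 holds, that $f$ is convex with an $L$-Lipschitz gradient on $R^n$, and that $D<\infty$. Then*
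$$EN'_\varepsilon\le C\frac{LD^2}\varepsilon.$$
*If $f$ is also $\mu$-strongly convex, then*
$$EN'_\varepsilon\le C\frac L\mu\left(1+\log^+\frac\Delta\varepsilon\right).$$

*Proof.* A convex function with an $L$-Lipschitz gradient satisfies $\|g(x)-g(y)\|^2\le L(g(x)-g(y))^T(x-y)$ [17, Theorem 2.1.5]. Also $-1\le\varphi_k'\le\sigma$ on $[0,t_k]$. So every $\varepsilon_k$-jump $[s,s']\subset[0,t_k]$ has $\eta^2\varepsilon_k^2\le2L(s'-s)$, and therefore $m_k(\varepsilon_k)\le2Lt_k/(\eta^2\varepsilon_k^2)$.

Put $\Delta_k=f(x_k)-f^*$ and $K=\min\{N'_\varepsilon,K_0\}$. Lemma 2.9 gives
$$EK\le CL\,E\sum_{k\le K}\frac{\Delta_k-\Delta_{k+1}}{\varepsilon_k^2}.$$
Convexity gives $\|g_i\|\ge\Delta_i/D$, and strong convexity gives $\|g_i\|^2\ge2\mu\Delta_i$. Since $\Delta_i$ decreases, we have $2\varepsilon_k\ge\Delta_k/D$ and $2\varepsilon_k^2\ge\mu\Delta_k$, respectively. Moreover, $\Delta_k>\varepsilon$ for $k\le K$. Treating the term $k=K$ separately and comparing the others with an integral, we get
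$$\sum_{k\le K}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\le\frac2\varepsilon,\qquad \sum_{k\le K}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}\le1+\log^+\frac\Delta\varepsilon.$$
Both bounds follow on letting $K_0\to\infty$. □

## 3. Numerical Aspects

We report no new experiments; comparisons of SCD with classical methods can be found in [5]. For the parameters used there, $\delta=0.01$ and $\sigma=0.1$, condition (2.1) allows every $b\in[1,32]$. For uniform draws it holds whenever $\delta<\sigma\le0.2$, and also for $\delta=10^{-4}$, $\sigma=0.9$.

A uniform step can be drawn without knowing $L$ or $M$. If $f_{\rm low}$ is a lower bound for $f$, then every solution of (1.4) lies in $(0,\bar\alpha]$, where
$$\bar\alpha=\frac{f(x_k)-f_{\rm low}}{-\delta g_k^Td_k}.$$
Sampling uniformly from this interval until (1.4) holds produces exactly the law $U_k$. To apply Theorem 2.11(ii), it suffices to do this with probability $a$ at each iteration and to call any strong Wolfe routine otherwise.

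For convex $f$, the solutions of (1.4) form an interval. A rejected trial lies to its left exactly when its slope is below $\sigma g_k^Td_k$. Each rejected trial can therefore replace one end of the sampling interval, as in the shrinkage procedure of Neal [18]. The accepted point still has law $U_k$, so Theorem 2.12 applies to this form of bisection with uniformly random cut points.

Our bounds count iterations, and rejection sampling on a nonconvex function may need many function evaluations per iteration. The polynomial bounds hold in expectation or almost surely. For an arbitrary sequence of strong Wolfe steps we claim only Remark 2.6. We do not know whether the exponent $3$ in Theorem 2.10 is optimal, or whether, for uniform draws, (2.1) can be relaxed there to $\delta<1/2$.
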